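# A necessary and sufficient hypothesis for the discrete time maximum principle with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite horizon system in $\mathbb R^n$ and a reference process along which the dynamics are Lipschitz continuous in the state. We determine exactly when the maximum principle, stated with limiting subgradients, holds for all Lipschitz costs and closed constraints on the state sequence and a parameter. The condition is a pursuit property of the set of trajectories. It shows that the convexity hypothesis of Ioffe and Vinter is needed only for mixing weights in a set of upper density one at zero, so that some totally disconnected velocity sets are allowed. We also settle the corresponding question for unconstrained problems, and we derive sensitivity estimates under the density hypothesis.

## 1. Introduction

Our starting point is the following problem, denoted $P_0$:

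$$\text{Minimize }\ \sum_{i=0}^{N-1}l_i(x_i,u_i)+h(x_0,x_N)$$

subject to $(x_0,x_N)\in A$ and

$$x_{i+1}=f_i(x_i,u_i),\qquad u_i\in U_i,\qquad g_i(x_i)\le0,\qquad i=0,\dots,N-1.$$

Here $x_i\in\mathbb R^n$, $U_i\subset\mathbb R^m$, and the $g_i$ are vector valued. Put $\tilde f_i=(l_i,f_i)$ and

$$Q_i^0(x)=\tilde f_i(x,U_i)+\mathbb R_+\times\{0\}.$$

An optimal process $(\bar x,\bar u)$ need not maximize the Hamiltonian, so some hypothesis on the velocity sets is required. Halkin [8] assumed that $\tilde f_i(x,U_i)$ is convex, and Holtzman [9] that $Q_i^0(x)$ is convex. Vinter [21, Theorem 4.1], following Ioffe [10], treated data that are Lipschitz in $x$ for each control. He assumed that for every finite $V\subset U_i$ there is $\alpha>0$ with

$$\tilde f_i(x,\bar u_i)+\alpha\big[\operatorname{conv}\tilde f_i(x,V)-\tilde f_i(x,\bar u_i)\big]\subset Q_i^0(x)\quad\text{for all $x$ near }\bar x_i.\tag{1.1}$$

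Later work introduced smaller subdifferentials [15, 19], approximate convexity [1, 11] and $\gamma$-convex sets [14]. Other results describe the control set locally, by tents [3], stable dense directions [4] or Clarke tangent cones [12]. These descriptions cannot always be combined: Bressan [5] and Sussmann [20] showed that tents are in general incompatible with Clarke cones to closed constraint sets. Motta, Palladino and Rampazzo [16] give conditions that reconcile the two approaches.

These hypotheses are sufficient conditions. Our purpose is to find one that is also necessary. Assuming that $f_i(\cdot,\bar u_i)$ is Lipschitz near $\bar x_i$, we prove the following.

* The maximum principle holds for all Lipschitz costs and closed constraints on the state sequence and a parameter if and only if the system has a property that we call *interception*. For unconstrained problems the exact condition is a weaker one, *shadowing* (Theorem 4.1).
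* Interception, for the system augmented by the running cost, can replace (1.1) in Vinter's theorem. The conclusion holds with limiting subgradients, and Lipschitz continuity is required only at the reference control (Theorem 4.2).
* Interception holds if a Lipschitz mixing condition like (1.1) is satisfied for weights in a set of upper density one at $0$, common to all stages (Theorem 4.3(a)).
* Suppose the dynamics are Lipschitz in $x$ for every control and the affine hulls of the velocity sets have locally constant dimension. Then interception is equivalent to a condition on arcs and, for semialgebraic systems, to a condition on directions (Theorem 4.3(b), (c)).

The third result covers systems whose velocity sets are Cantor sets at every stage, under arbitrary closed constraints. Such sets contain no segment and have no nontrivial tent. We also show that in general no condition imposed on each stage separately can be both necessary and sufficient.

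Necessity refers to the full class of problems just described. Narrower classes may admit weaker hypotheses, and we do not claim to contain every theorem that uses tents with smooth constraints.

The method comes from differential games. Sufficiency uses the extremal aiming construction of Krasovskii and Subbotin [13], in the proximal form of [7, Chapter 4]. For necessity we use one of their stable bridges as a constraint set.

## 2. Limiting subgradients

We write $\mathbb B$ for the closed unit ball, $d_S$ for the distance to $S$, and $I_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere. Convex cones contain $0$ but need not be closed. The relative interior of $K$ is $\operatorname{ri}K$, and $K^\circ=\{\mu:\mu\cdot v\le0\text{ for all }v\in K\}$. A polytope is the convex hull of a nonempty finite set.

Let $\varphi$ be the sum of a locally Lipschitz function and $I_C$, with $C$ closed. A vector $\xi$ is a **proximal subgradient** at $x\in C$ if, for some $\sigma$,

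$$\varphi(x')\ge\varphi(x)+\xi\cdot(x'-x)-\sigma|x'-x|^2\quad\text{for $x'$ near }x.$$

The **limiting subdifferential** $\partial\varphi(x)$ consists of the limits of proximal subgradients at points of $C$ tending to $x$. We put $N_C=\partial I_C$. Clarke's normal cone is the closed convex hull of $N_C(x)$, and for Lipschitz $\varphi$ his generalized gradient is the convex hull of $\partial\varphi(x)$.

We need four properties. The first two are standard [18].

(i) The graph of $\partial\varphi$ is closed. If $y$ is a nearest point to $q$ in $C$, then $q-y\in N_C(y)$.

(ii) If $\psi$ is locally Lipschitz, then $\partial(\varphi+\psi)\subset\partial\varphi+\partial\psi$. For a sum of functions of separate variables, $\partial$ is the product of the subdifferentials.

(iii) Let $F$ and $\Psi$ be Lipschitz, let $\bar x\in C$, and put

$$\Gamma=\{(x,c,z):x\in C,\ c\ge F(x),\ z=\Psi(x)\}.\tag{2.1}$$

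If $(0,-\lambda,-\mu)\in N_\Gamma(\bar x,F(\bar x),\Psi(\bar x))$, then $\lambda\ge0$ and $0\in\partial(\lambda F+\mu\cdot\Psi+I_C)(\bar x)$.

To see this, approximate by proximal normals $(\xi_k,-\lambda_k,-\mu_k)$ at $(x_k,c_k,z_k)$. Increasing $c_k$ gives $\lambda_k\ge0$. Testing with $(x,c_k+F(x)-F(x_k),\Psi(x))$, $x\in C$, shows that $\xi_k$ is a proximal subgradient of $\lambda_kF+\mu_k\cdot\Psi+I_C$ at $x_k$. By (ii), its distance to $\partial(\lambda F+\mu\cdot\Psi+I_C)(x_k)$ tends to zero. Now use (i).

(iv) Say that $\varphi$ has the **descent property** at $\bar x$ if there are $c,L>0$ such that, for each $x\in C$ near $\bar x$ and each sufficiently small $s>0$, some $x'\in C$ satisfies

$$|x'-x|\le Ls,\qquad\varphi(x')\le\varphi(x)-cs.$$

Then all proximal subgradients near $\bar x$ have norm at least $c/L$, so $0\notin\partial\varphi(\bar x)$. The descent property is preserved by local bi-Lipschitz changes of variables.

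## 3. A general optimization problem

Fix a set $S\subset\mathbb R^d$ containing $0$, not necessarily closed, and a convex cone $K\subset\mathbb R^d$. Consider problem $G$:

$$\text{Minimize }F(x)\quad\text{subject to }x\in C,\ \Psi(x)\in S.$$

We call $(F,\Psi,C,\bar x)$ **Lipschitz data** if $C$ is a closed subset of a Euclidean space, $\bar x\in C$, $\Psi(\bar x)=0$, and $F,\Psi$ are Lipschitz near $\bar x$. A **multiplier** is a pair $(\lambda,\mu)\ne0$ such that

$$\lambda\ge0,\qquad\mu\in K^\circ,\qquad0\in\partial(\lambda F+\mu\cdot\Psi+I_C)(\bar x).\tag{3.1}$$

The function in (3.1) is the Lagrangian.

Our hypothesis involves only $S$ and $K$. Let $D\subset K$ be a polytope and let $\varepsilon>0$. A **drift rule** assigns a point $b_j\in D$ to each integer $\nu\ge1$ and each finite, possibly empty, list $w_0,\dots,w_{j-1}$ in $\varepsilon\mathbb B$. Each sequence of corrections $w_j\in\varepsilon\mathbb B$ then generates points

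$$z_0=0,\qquad z_{j+1}=z_j+(b_j+w_j)/\nu.\tag{3.2}$$

Call $(j/\nu,z_j)$ a node of order $\nu$. The **attainable set** $\mathcal R$ of the rule consists of all limits of sequences of nodes whose orders tend to infinity. It contains $(0,0)$ and is closed, by a diagonal argument. On $\mathcal R$ we have $t\ge0$ and $|z|\le Lt$ for a constant $L$.

We say that $S$ **intercepts** $K$ if, for every $D$, $\varepsilon$ and drift rule, there are points $(t,z)\in\mathcal R$ with $z\in S$ and $t>0$ arbitrarily small. Informally, arbitrarily weak steering suffices to reach $S$ against any drift in directions of $K$.

For a compact convex set $D$, a **$D$-arc** is a Lipschitz map $\gamma$ on some $[0,\delta]$, $\delta>0$, with $\gamma(0)=0$ and $\dot\gamma\in D$ almost everywhere. It is **inward** for $K$ if $D$ can be chosen in $\operatorname{ri}K$. It **meets** a set if $\gamma(t)$ belongs to that set for arbitrarily small $t>0$.

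We say that $S$ **shadows** $K$ if $\liminf_{t\downarrow0}d_S(\gamma(t))/t=0$ for every polytope $D\subset K$ and every $D$-arc $\gamma$.

THEOREM 3.1. *The following are equivalent.*

(a) *$S$ intercepts $K$.*

(b) *A multiplier exists for all Lipschitz data such that $\bar x$ is a local solution of $G$.*

THEOREM 3.2. *The following are equivalent.*

(a) *$S$ shadows $K$.*

(b) *A multiplier with $\lambda=1$ exists for all Lipschitz data such that $\bar x$ locally minimizes $F+\kappa\,d_S\circ\Psi$ over $C$ for some $\kappa>0$.*

Both theorems are proved in Section 6. When (a) fails, the proofs give counterexamples with $x=(t,z)\in\mathbb R\times\mathbb R^d$ and $\Psi(t,z)=z$, in which every candidate Lagrangian has the descent property. For Theorem 3.2 the counterexample has $C=\mathbb R\times\mathbb R^d$.

The next two propositions let us check interception without considering drift rules. Recall that $\Phi$ is strictly differentiable at $0$ if the Lipschitz constant of $\Phi-\Phi'(0)$ on $\rho\mathbb B$ tends to zero with $\rho$.

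PROPOSITION 3.3. (a) *Suppose that for every polytope $D\subset K$ there are a convex cone $K'$ in a Euclidean space and a map $\Phi$ from a neighbourhood of $0$ in that space into $\mathbb R^d$, such that:*

* *$\Phi(0)=0$ and $\Phi$ is strictly differentiable at $0$;*
* *$D\subset\Phi'(0)K'$;*
* *every inward arc for $K'$ meets $\Phi^{-1}(S)$.*

*Then $S$ intercepts $K$.*

(b) *Let $S$ intercept $K$, let $S_1$ be a convex set containing $0$, and put $K_1=\mathbb R_+S_1$. Then $S\times S_1$ intercepts $K\times K_1$.*

Proof. (a) Fix $D$, $\varepsilon$ and a rule, and put $\Lambda=\Phi'(0)$. Choose a polytope $D'\subset K'$ with $\Lambda D'=D$, and $w\in\operatorname{ri}K'$ with $|\Lambda w|\le\varepsilon/2$. Then $D'+w\subset\operatorname{ri}K'$. Let $L>0$ bound the norms in $D'+w$. Choose $\tau>0$ so that $\Phi-\Lambda$ has Lipschitz constant at most $\varepsilon/(2L)$ on $L\tau\mathbb B$.

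Put $\beta_0=0$. As long as $(j+1)/\nu\le\tau$, choose $b_j'\in D'$ with $\Lambda b_j'=b_j$ and set

$$\beta_{j+1}=\beta_j+(b_j'+w)/\nu,\qquad w_j=\nu[\Phi(\beta_{j+1})-\Phi(\beta_j)]-b_j.$$

Then $|w_j-\Lambda w|\le\varepsilon/2$, so the corrections are admissible, and $z_j=\Phi(\beta_j)$. Along a subsequence of $\nu$, the polygonal interpolants of the $\beta_j$ converge uniformly on $[0,\tau/2]$ to a $(D'+w)$-arc $\beta$. We have $(t,\Phi(\beta(t)))\in\mathcal R$, and $\beta$ meets $\Phi^{-1}(S)$.

(b) Given a rule for the product, use only corrections $(w_j,0)$. The first components then form a rule for $K$, which attains points $(t,z)$ with $z\in S$ and $t>0$ arbitrarily small. Along a subsequence, the second components converge to a point of $tD_1$, where $D_1\subset K_1$ is the second projection of $D$. For small $t$ we have $tD_1\subset S_1$. ∎

Let $E=\operatorname{span}K$ and let $\pi$ be the orthogonal projection onto $E$. Call $S$ **flat** if there is a map $\Phi$ from a neighbourhood of $0$ in $E$ into $\mathbb R^d$, strictly differentiable at $0$, such that

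$$\Phi(0)=0,\quad\Phi'(0)e=e,\quad\pi\Phi(e)=e,\quad\text{and }z=\Phi(\pi z)\text{ for all }z\in S\text{ near }0.$$

Put $S'=\Phi^{-1}(S)$. Every subset of $E$ is flat, with $S'=S$.

PROPOSITION 3.4. *Let $S$ be flat. Then $S$ intercepts $K$ if and only if every inward arc for $K$ meets $S'$. A sufficient condition is that for each $v\in\operatorname{ri}K$ there exists $\rho>0$ with*

$$tv'\in S'\quad\text{whenever }0<t<\rho,\ v'\in E,\ |v'-v|<\rho.\tag{3.3}$$

*If $S$ is also semialgebraic, this last condition is necessary.*

Proof. The condition on arcs is sufficient by Proposition 3.3(a).

Conversely, suppose a $D'$-arc $\gamma$, with $D'\subset\operatorname{ri}K$, does not meet $S'$. Extend it to $[0,\infty)$ with a constant velocity in $D'$. By compactness there are $\varepsilon>0$ and a polytope $D$ with $D'+\varepsilon(\mathbb B\cap E)\subset D\subset K$. With $w_{-1}=0$, define a rule by

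$$b_j=\nu[\gamma((j+1)/\nu)-\gamma(j/\nu)]-\pi w_{j-1}.$$

Induction gives $\pi z_j=\gamma(j/\nu)+\pi w_{j-1}/\nu$, so $\pi z=\gamma(t)$ on $\mathcal R$. If $(t,z)\in\mathcal R$ with $z\in S$ and $t>0$ small, then $\Phi(\gamma(t))=z\in S$, which is impossible. Thus interception fails.

For an inward $D'$-arc we have $\gamma(t)/t\in D'$. Hence (3.3) and a finite covering of $D'$ give $\gamma(t)\in S'$ for all small $t>0$.

Finally, let $S$ be semialgebraic and let (3.3) fail at $v$. Near $0$, the set $S'$ agrees with the semialgebraic set $\pi(S\cap\delta\mathbb B)$ for small $\delta$. The curve selection lemma [2, Proposition 8.1.13] states that a point in the closure of a semialgebraic set is the initial point of an analytic curve that lies in the set for small positive parameter values. It gives an analytic curve $(t(s),v(s))$ in $\mathbb R\times E$, starting at $(0,v)$, with $t(s)>0$ and $t(s)v(s)\notin S'$ for small $s>0$.

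For such $s$ we have $t'(s)>0$, and $t(s)/t'(s)\to0$. So $\gamma(t(s))=t(s)v(s)$ defines a $C^1$ arc with $\dot\gamma(0)=v$. On a short interval it is inward, and it does not meet $S'$. ∎

## 4. The discrete time maximum principle

Fix the system $x_{i+1}=f_i(x_i,u_i)$, $u_i\in U_i$, and a process $(\bar x,\bar u)$. A **trajectory** is a state sequence $x=(x_0,\dots,x_N)$ generated by some controls. Define

$$\Delta_i(x_i)=f_i(x_i,U_i)-f_i(x_i,\bar u_i),$$

and let $K_i$ be the convex cone generated by $\Delta_i(\bar x_i)$. Put

$$\Psi(x)=\big(x_0-\bar x_0,\ (x_{i+1}-f_i(x_i,\bar u_i))_{i=0}^{N-1}\big),$$

$$S=\{\Psi(x):x\text{ is a trajectory}\},\qquad K=\mathbb R^n\times K_0\times\dots\times K_{N-1}.\tag{4.1}$$

The exact result concerns the class of problems $P_1$:

$$\text{Minimize }h(x,a)\text{ over trajectories $x$ and vectors $a$ with }(x,a)\in C.$$

Here $a$ is a finite dimensional parameter, $C$ is closed, and $h$ is Lipschitz near the reference point $(\bar x,\bar a)$. Local optimality always refers to nearby states and parameters, with no further restriction on the controls.

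The **maximum principle** for $P_1$ asserts that there are $\lambda\ge0$ and $p_1,\dots,p_N$, not all zero, such that

$$0\in\partial\Big[\lambda h+\sum_ip_{i+1}\cdot(x_{i+1}-f_i(x_i,\bar u_i))+I_C\Big](\bar x,\bar a),\tag{4.2}$$

$$p_{i+1}\cdot f_i(\bar x_i,\bar u_i)=\max_{u\in U_i}p_{i+1}\cdot f_i(\bar x_i,u),\qquad i=0,\dots,N-1.\tag{4.3}$$

THEOREM 4.1. *Let each $f_i(\cdot,\bar u_i)$ be Lipschitz near $\bar x_i$, and define $S,K$ by (4.1).*

(a) *The maximum principle holds in every problem $P_1$ having a local solution of the form $(\bar x,\bar a)$ if and only if $S$ intercepts $K$.*

(b) *It holds with $\lambda=1$ in every such problem in which $C$ is the whole space if and only if $S$ shadows $K$.*

*In both parts, a scalar parameter suffices for necessity.*

Proof. The map $\Psi$ is a bijection. Its inverse at $(\xi,y)$ is given by

$$x_0=\bar x_0+\xi,\qquad x_{i+1}=f_i(x_i,\bar u_i)+y_i.\tag{4.4}$$

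Thus $\Psi$ is bi-Lipschitz between neighbourhoods of $\bar x$ and $0$, and $P_1$ is an instance of $G$. The elements of $K^\circ$ are exactly the vectors $(0,p_1,\dots,p_N)$ satisfying (4.3). Theorem 3.1 therefore gives sufficiency in (a).

For (b), take $(x,a)$ near $(\bar x,\bar a)$ and $z\in S$ almost nearest to $\Psi(x)$. Since $0\in S$, the trajectory $\Psi^{-1}(z)$ is near $\bar x$. Hence, for a fixed $\kappa$,

$$h(\bar x,\bar a)\le h(\Psi^{-1}(z),a)\le h(x,a)+\kappa|z-\Psi(x)|.$$

So $(\bar x,\bar a)$ locally minimizes $h+\kappa\,d_S\circ\Psi$, and Theorem 3.2 applies.

For necessity, transport the counterexamples of Theorems 3.1 and 3.2 by the change of variables $(t,z)=(a,\Psi(x))$. In case (a), intersect the constraint set with a small closed ball about $(\bar x,0)$, so that it is closed. Local optimality and the descent property are preserved, so the maximum principle fails by (iv). ∎

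We return to $P_0$. Its **augmented system** has an additional state $c_i$ and control $s_i\ge0$, with

$$c_{i+1}=c_i+l_i(x_i,u_i)+s_i.$$

The reference process has $\bar c_0=0$ and $\bar s_i=0$. For this system the sets $\Delta_i$ are $Q_i^0(x_i)-\tilde f_i(x_i,\bar u_i)$. Write

$$H_i(x,u)=p_{i+1}\cdot f_i(x,u)-\lambda l_i(x,u)-r_i\cdot g_i(x).$$

THEOREM 4.2. *Let $(\bar x,\bar u)$ be locally optimal for $P_0$. Assume that $A$ is closed, that $h$ is Lipschitz near $(\bar x_0,\bar x_N)$, and that $g_i$ and $\tilde f_i(\cdot,\bar u_i)$ are Lipschitz near $\bar x_i$. Assume that $S$ intercepts $K$ for the augmented system.*

*Then there are $\lambda\ge0$, $p_0,\dots,p_N$ and $r_0,\dots,r_{N-1}$, with $(\lambda,p_1,\dots,p_N,r)\neq0$, such that for $i=0,\dots,N-1$*

$$\begin{gathered}-p_i\in\partial_x(-H_i)(\bar x_i,\bar u_i),\qquad H_i(\bar x_i,\bar u_i)=\max_{u\in U_i}H_i(\bar x_i,u),\\ (p_0,-p_N)\in\lambda\,\partial h(\bar x_0,\bar x_N)+N_A(\bar x_0,\bar x_N),\\ r_i\ge0,\qquad r_i\cdot g_i(\bar x_i)=0.\end{gathered}\tag{4.5}$$

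Proof. The augmented process locally minimizes $c_N-c_0+h(x_0,x_N)$. Append the components $g_i(x_i)-g_i(\bar x_i)$ to $\Psi$, and require them to lie in

$$S_1=\{(\sigma_i):\sigma_i\le-g_i(\bar x_i)\text{ for all }i\}.$$

Proposition 3.3(b) and Theorem 3.1 give a multiplier. Its components $r\in K_1^\circ$ satisfy the last line of (4.5).

Let $\theta_{i+1}$ be the component attached to the equation for $c_{i+1}$. Stationarity in $c$ gives $\theta_1=\dots=\theta_N=-\lambda$. This yields the stated nontriviality, and $(-\lambda,p_{i+1})\in K_i^\circ$ yields the maximum condition. Up to a constant, the remaining Lagrangian is

$$\lambda h(x_0,x_N)+I_A(x_0,x_N)+\sum_i[p_{i+1}\cdot x_{i+1}-H_i(x_i,\bar u_i)].$$

By (ii), we obtain the adjoint inclusions for $1\le i\le N-1$. For the variables $(x_0,x_N)$, the same property gives an element $-p_0\in\partial_x(-H_0)(\bar x_0,\bar u_0)$ for which the transversality condition holds. ∎

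Conditions (4.5) imply their counterparts with Clarke's generalized gradients and normal cone.

We now give explicit criteria for interception. They apply to any system, including the augmented one. The first uses the following hypothesis.

**(W)** There is a measurable set $T\subset[0,1]$ with

$$\limsup_{t\downarrow0}\ t^{-1}\operatorname{meas}(T\cap[0,t])=1$$

and with the following property. For each $i$ and each finite $Z\subset K_i$ there is a matrix function $B_i$, with some number $k$ of columns and Lipschitz near $\bar x_i$, such that $Z\subset B_i(\bar x_i)\mathbb R_+^k$ and

$$B_i(x)\beta\in\Delta_i(x)\quad\text{for all $x$ near $\bar x_i$ and all small }\beta\in T^k.$$

Vinter's hypotheses imply (W) for the augmented system, with $T=[0,1]$. Indeed, take as columns $(1,0)$ and finitely many differences $\tilde f_i(x,u_j)-\tilde f_i(x,\bar u_i)$, and apply (1.1) to the set consisting of $\bar u_i$ and the $u_j$. By part (a) below, Theorem 4.2 therefore contains his theorem.

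THEOREM 4.3. *Let each $f_i(\cdot,\bar u_i)$ be Lipschitz near $\bar x_i$.*

(a) *If* (W) *holds, then $S$ intercepts $K$.*

(b) *Suppose that, for each $i$, $f_i(\cdot,u)$ is Lipschitz near $\bar x_i$ for every $u\in U_i$, and the affine hull of $f_i(x,U_i)$ has constant dimension for $x$ near $\bar x_i$. Then $S$ is flat, so interception holds if and only if every inward arc for $K$ meets $S'$. If the $f_i$ and $U_i$ are also semialgebraic, interception is equivalent to condition (3.3).*

(c) *Suppose $f_i(x,u)=k_i(x)+u$, with $U_i\subset\mathbb R^n$ semialgebraic. Then interception holds if and only if, for each $i$, condition (3.3) holds with $K_i$, $\operatorname{span}K_i$ and $U_i-\bar u_i$ in place of $K$, $E$ and $S'$.*

If every $f_i(\cdot,u)$ is continuous, the dimension in (b) is lower semicontinuous in $x$. It is then locally constant on an open dense set of states.

Proof. Given Lipschitz matrix functions $B_i$, run the recursion (4.4) with $y_i=B_i(x_i)\beta_i$, and define $\Phi(\xi,\beta)=(\xi,y)$. Each $x_i$ is Lipschitz in $(\xi,\beta)$ near $0$. The remainder $[B_i(x_i)-B_i(\bar x_i)]\beta_i$ is a product of two Lipschitz functions vanishing at $0$. Hence $\Phi$ is strictly differentiable at $0$, with

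$$\Phi'(0)(\xi,\beta)=\big(\xi,(B_i(\bar x_i)\beta_i)_i\big).$$

Moreover, $\Phi(\xi,\beta)\in S$ exactly when $y_i\in\Delta_i(x_i)$ for all $i$.

(a) Given a polytope $D\subset K$, apply (W) to the components of its vertices. Then $D\subset\Phi'(0)K'$, where $K'=\mathbb R^n\times\mathbb R_+^\ell$ and $\ell$ is the total number of columns.

Along an inward arc for $K'$, each of the $\ell$ weights starts at $0$ and has derivative in an interval $[c,L]$ with $c>0$. The set of times in $[0,\tau]$ at which some weight lies outside $T$ therefore has measure at most

$$\ell c^{-1}\operatorname{meas}([0,L\tau]\setminus T).$$

This is less than $\tau$ for a sequence $\tau\downarrow0$. So the arc meets $\Phi^{-1}(S)$, and Proposition 3.3(a) applies.

(b) Let $\pi_i$ be the orthogonal projection onto $E_i=\operatorname{span}K_i$. Choose a matrix $J_i(x)$ whose columns have the form $f_i(x,u_j)-f_i(x,\bar u_i)$ and form a basis of $E_i$ at $\bar x_i$. By constancy of dimension, they form a basis of $\operatorname{span}\Delta_i(x)$ for nearby $x$.

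Define $B_i(x)=J_i(x)(\pi_iJ_i(x))^{-1}$ on $E_i$. This map is Lipschitz in $x$, and it is the inverse of the restriction of $\pi_i$ to $\operatorname{span}\Delta_i(x)$. At $\bar x_i$ it is the inclusion of $E_i$. The resulting $\Phi$ satisfies $\Phi'(0)e=e$ and $\pi\Phi(e)=e$.

If $z=(\xi,y)\in S$ is small, then $y_i=B_i(x_i)\pi_iy_i$ for each $i$, so $z=\Phi(\pi z)$ by induction on $i$. Thus $S$ is flat. It is semialgebraic when the system is, and Proposition 3.4 gives the assertions.

(c) Here $S=\mathbb R^n\times\prod_i(U_i-\bar u_i)$ is a semialgebraic subset of $E$. Condition (3.3) holds for a product exactly when it holds for each factor. Apply Proposition 3.4. ∎

In the following examples $\bar u_i=0$, and $k_i$ and $B_i$ are Lipschitz. We call a system *valid* if the maximum principle holds in every problem of Theorem 4.1(a).

*Example 1: totally disconnected velocity sets.* Let $T$ consist of $0$ and, in each interval $[2^{-j},2^{1-j}]$, $j\ge1$, a Cantor set of relative measure $1-2^{-j}$. Take $f_i(x,u)=k_i(x)+B_i(x)u$ and $U_i=T^m$. Then (W) holds, so the system is valid for every horizon.

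If $B_i(x)$ is injective, the velocity sets are totally disconnected. Also $N_{U_i}(0)=\mathbb R^m$, because both kinds of endpoints of gaps in $T$ accumulate at $0$. Conditions expressed through the limiting normal cone or the Clarke tangent cone to $U_i$ therefore give no information here. Theorem 4.1 gives $B_i(\bar x_i)^\top p_{i+1}\le0$.

*Example 2: quantized controls.* Let $n=1$ and $f_i(x,u)=k_i(x)+u$. Take $U_0=\{0\}\cup\{2^{-j}:j\ge0\}$ and $U_i=[0,1]$ for $i\ge1$. Along an inward arc, $y_0(t)$ increases continuously from $0$, so the arc meets $S$. The system is valid.

If instead $U_1=U_0$, an inward ray with $y_1=3y_0$ does not meet $S$. Thus one quantized stage is allowed here, but two are not.

*Example 3: no exact condition applies to each stage separately.* Keep the dynamics of Example 2. Let $T_0$ consist of $0$ and the intervals $[2/(j+1)!,1/j!]$ for even $j\ge2$. Define $T_1$ likewise with odd $j\ge3$. Both sets have upper density one at $0$.

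The system is therefore valid if all $U_i=T_0$, and also if all $U_i=T_1$. It is not valid if $U_0=T_0$ and $U_1=T_1$, since an inward ray with $y_0=y_1$ does not meet $S$.

## 5. Sensitivity of the minimum cost

For $\omega=(\alpha,\sigma)$, let $V(\omega)$ be the infimum in $P_0$ under the perturbed constraints

$$x_{i+1}=f_i(x_i,u_i)+\alpha_i,\qquad g_i(x_i)\le\sigma_i.$$

Fix a globally optimal process for $\omega=0$. Let $M^\lambda$ be the set of vectors $\mu=(p_1,\dots,p_N,r_0,\dots,r_{N-1})$ that satisfy (4.5) with this $\lambda$ and some $p_0$.

The following estimates are of a type familiar in mathematical programming [17]. The device of treating the perturbation as a variable is also standard; compare [6].

THEOREM 5.1. *Assume the closedness and Lipschitz hypotheses of Theorem 4.2, and assume* (W) *for the augmented system.*

(a) *If $V(\omega)\ge V(0)+\zeta\cdot\omega+o(|\omega|)$, then $-\zeta\in M^1$.*

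(b) *If $e\ne0$ and $\mu\cdot e>0$ for every nonzero $\mu\in M^0$, then*

$$\liminf_{t\downarrow0}\frac{V(te)-V(0)}t\le\sup_{\mu\in M^1}(-\mu\cdot e),$$

*where $\sup\emptyset=-\infty$.*

Proof. Let $\Omega$ be a closed convex cone. Let $\varphi$ be a $C^1$ function with $\varphi(0)=V(0)$ and $\varphi\le V$ on $\Omega$ near $0$. Adjoin $\omega$ as a constant state with initial value in $\Omega$, and subtract $\varphi$ of that initial value from the cost. The given process, with $\omega=0$, is locally optimal. Hypothesis (W) persists, since the sets $\Delta_i$ only acquire zero components.

Apply Theorem 4.2. The costates $q_i$ of $\omega$ satisfy

$$q_N=0,\qquad q_i=q_{i+1}+\nabla_\omega(p_{i+1}\cdot\alpha_i+r_i\cdot\sigma_i).$$

Thus $q_0=\mu$, and all the $q_i$ vanish if $\mu=0$. We obtain

$$\mu\in M^\lambda,\qquad(\lambda,\mu)\neq0,\qquad\mu+\lambda\nabla\varphi(0)\in\Omega^\circ.\tag{5.1}$$

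For (a), take $\Omega$ to be the whole space. A function $\varphi$ as above with $\nabla\varphi(0)=\zeta$ exists by [18, Proposition 8.5]. Then $\mu=-\lambda\zeta$, so $\lambda>0$ and $-\zeta\in M^1$.

For (b), let $c$ be any real number below the lower limit. Take $\Omega=\mathbb R_+e$ and $\varphi(\omega)=V(0)+c\,e\cdot\omega/|e|^2$. Then (5.1) gives $\mu\cdot e+\lambda c\le0$. The hypothesis excludes $\lambda=0$, so $c\le-(\mu/\lambda)\cdot e$ with $\mu/\lambda\in M^1$. ∎

Vinter's formula for the whole generalized gradient [21, Theorem 5.1] assumes that the sets $Q_i^0(x)$ are convex, and it does not extend to (W). To see this, take $N=n=1$, $f_0(x,u)=u$, $A=\mathbb R\times\{0\}$, zero cost, no state constraints, and $U_0=T$ from Example 1. Then $V=I_{-T}$ has generalized gradient $\mathbb R$ at $0$, whereas $M^0=M^1=(-\infty,0]$.

## 6. Proof of Theorems 3.1 and 3.2

Both sufficiency proofs rest on the following lemma, which does not assume optimality.

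LEMMA 6.1. *Suppose that the Lipschitz data $(F,\Psi,C,\bar x)$ admit no multiplier. Then there are a polytope $D\subset K$, numbers $\varepsilon,\tau>0$ and a drift rule such that, for each $(t,z)\in\mathcal R$ with $t<\tau$, some $x\in C$ satisfies*

$$|x-\bar x|\le t,\qquad\Psi(x)=z,\qquad F(x)\le F(\bar x)-\varepsilon t.$$

Proof. We may assume $\bar x=0$ and $F(0)=0$. Intersect $C$ with a small closed ball about $0$. The set $\Gamma$ of (2.1) is then closed and contains the origin.

Let $(\xi,\theta,\eta)\in N_\Gamma(0)$ be a unit vector. We claim that $\eta\cdot v<|\xi|$ for some $v\in K$. If $\xi\neq0$, take $v=0$. If $\xi=0$, property (iii) shows that $(-\theta,-\eta)$ would be a multiplier if $-\eta$ belonged to $K^\circ$. Hence $\eta\cdot v<0$ for some $v\in K$, which proves the claim.

The unit vectors of $N_\Gamma(0)$ form a compact set, so finitely many vectors $v$ suffice. Let $D$ be the convex hull of these vectors and $0$. By compactness and (i), there are $\varepsilon,\rho>0$ such that

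$$\min_{b\in D}\eta\cdot b-|\xi|\le-2\varepsilon|(\xi,\theta,\eta)|\tag{6.1}$$

whenever $y\in\Gamma\cap\rho\mathbb B$ and $(\xi,\theta,\eta)\in N_\Gamma(y)$.

We define the rule by means of auxiliary points $q_j=(x_j,-\varepsilon j/\nu,z_j)$, starting from $q_0=0$. Given $q_j$, select a nearest point $y_j\in\Gamma$ and write $q_j-y_j=(\xi_j,\theta_j,\eta_j)$. Select $e_j\in\mathbb B$ with $\xi_j\cdot e_j=-|\xi_j|$, and select $b_j$ minimizing $\eta_j\cdot b$ over $D$. Once $w_j$ is given, set

$$v_j=(e_j,-\varepsilon,b_j+w_j),\qquad q_{j+1}=q_j+v_j/\nu.$$

Fix all these selections as functions of $q_j$. Then $b_j$ depends only on $\nu$ and $w_0,\dots,w_{j-1}$, so we have defined a drift rule.

Let $L$ bound all possible $|v_j|$, and put $\tau=\rho/(2L)$. Since $0\in\Gamma$, we have $|y_j|\le2|q_j|\le\rho$ whenever $j/\nu\le\tau$. For these indices, (i) and (6.1) give

$$(q_j-y_j)\cdot v_j\le-2\varepsilon|q_j-y_j|+\varepsilon|\theta_j|+\varepsilon|\eta_j|\le0.$$

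Consequently

$$d_\Gamma(q_{j+1})^2\le|q_j-y_j+v_j/\nu|^2\le d_\Gamma(q_j)^2+L^2/\nu^2.$$

Thus $d_\Gamma(q_j)^2\le L^2\tau/\nu$ for $j/\nu\le\tau$, whatever the corrections.

Now let $(t,z)\in\mathcal R$ with $t<\tau$, and take nodes converging to it with orders tending to infinity. The associated points $x_j$ satisfy $|x_j|\le j/\nu$, so a subsequence converges to some $x$ with $|x|\le t$. The distance estimate gives $(x,-\varepsilon t,z)\in\Gamma$, as required. ∎

Proof of Theorem 3.1. Assume (a), and suppose a local solution has no multiplier. The rule of Lemma 6.1 attains points $(t,z)$ with $z\in S$ and $t>0$ arbitrarily small. The corresponding points $x$ are feasible, tend to $\bar x$, and have cost below $F(\bar x)$. This contradiction proves (b).

Now suppose (a) fails. Then there are $D$, $\varepsilon$, a rule and $\delta>0$ such that $z\notin S$ whenever $(t,z)\in\mathcal R$ and $0<t<\delta$. Take

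$$C=\mathcal R,\qquad F(t,z)=-t,\qquad\Psi(t,z)=z.$$

The origin is a local solution of $G$.

Let $(t,z)\in\mathcal R$, $s>0$ and $w\in\varepsilon\mathbb B$. Take nodes of orders $\nu_k\to\infty$ converging to $(t,z)$, and continue each for $\lfloor s\nu_k\rfloor$ steps with the constant correction $w$. The average drift over these steps lies in $D$. Passing to a subsequence, we obtain

$$(t+s,\ z+s(b+w))\in\mathcal R\quad\text{for some }b\in D.\tag{6.2}$$

Let $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and $\mu\in K^\circ$. Choose $w\in\varepsilon\mathbb B$ with $\mu\cdot w=-\varepsilon|\mu|$. Since $\mu\cdot b\le0$, the move (6.2) lowers $-\lambda t+\mu\cdot z$ by at least $s(\lambda+\varepsilon|\mu|)$. Its length is at most a fixed multiple of $s$. So the Lagrangian has the descent property, and by (iv) the pair $(\lambda,\mu)$ is not a multiplier. Thus (b) fails. ∎

Proof of Theorem 3.2. Assume (a), and take data as in (b). On $C\times\mathbb R^d$ put

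$$F_1(x,\alpha)=F(x)+\kappa|\alpha|,\qquad\Psi_1(x,\alpha)=\Psi(x)+\alpha.$$

Since $d_S$ has Lipschitz constant one,

$$F_1+\kappa\,d_S\circ\Psi_1\ge F(\bar x)\quad\text{on $C\times\mathbb R^d$ near }(\bar x,0).\tag{6.3}$$

Suppose these enlarged data have no multiplier. Use the rule of Lemma 6.1 with all corrections zero. A uniform limit of the resulting polygons is a $D$-arc $\gamma$ with $(t,\gamma(t))\in\mathcal R$. The lemma and (6.3) give $\kappa\,d_S(\gamma(t))\ge\varepsilon t$ for all small $t$, which contradicts (a).

Hence the enlarged data have a multiplier $(\lambda,\mu)$. By (ii), it is a multiplier for the original data, and stationarity in $\alpha$ gives $|\mu|\le\lambda\kappa$. Therefore $\lambda>0$, and we may normalize it to $1$.

Conversely, suppose (a) fails. Then there are a polytope $D\subset K$, a $D$-arc $\gamma$ and $c>0$ with $d_S(\gamma(t))\ge ct$ for all small $t\ge0$. Put $\gamma(t)=0$ for $t<0$, and take

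$$C=\mathbb R\times\mathbb R^d,\qquad F(t,z)=-t+c^{-1}|z-\gamma(t)|,\qquad\Psi(t,z)=z.$$

Near the origin,

$$F(t,z)+c^{-1}d_S(z)\ge-t+c^{-1}d_S(\gamma(t))\ge0,$$

so these data satisfy the assumption in (b).

For $s>0$ small, the increment $\gamma(t+s)-\gamma(t)$ belongs to $K$. Thus, for every $\mu\in K^\circ$, the move

$$(t,z)\mapsto(t+s,\ z+\gamma(t+s)-\gamma(t))$$

lowers $F+\mu\cdot z$ by at least $s$. Its length is at most a fixed multiple of $s$. By (iv), no multiplier has $\lambda=1$. ∎

## References

[1] Avakov E. R., Magaril-Il'yaev G. G., Tikhomirov V. M. Lagrange's principle in extremum problems with constraints. *Russian Math. Surveys*, **68** (2013), 401–433.

[2] Bochnak J., Coste M., Roy M.-F. *Real Algebraic Geometry.* Springer, 1998.

[3] Boltyanskii V. G. *Optimal Control of Discrete Systems* (in Russian). Nauka, 1973.

[4] Bourdin L., Trélat E. Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales. *SIAM J. Control Optim.*, **51** (2013), 3781–3813.

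[5] Bressan A. On the intersection of a Clarke cone with a Boltyanskii cone. *SIAM J. Control Optim.*, **45** (2007), 2054–2064.

[6] Clarke F. H. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[7] Clarke F. H., Ledyaev Yu. S., Stern R. J., Wolenski P. R. *Nonsmooth Analysis and Control Theory.* Springer, 1998.

[8] Halkin H. A maximum principle of the Pontryagin type for systems described by nonlinear difference equations. *SIAM J. Control*, **4** (1966), 90–111.

[9] Holtzman J. M. Convexity and the maximum principle for discrete systems. *IEEE Trans. Automat. Control*, **11** (1966), 30–35.

[10] Ioffe A. D. Necessary conditions in nonsmooth optimization. *Math. Oper. Res.*, **9** (1984), 159–189.

[11] Ioffe A. D. On necessary conditions for a minimum. *Fundam. Prikl. Mat.*, **19**, no. 4 (2014), 121–152.

[12] Kipka R., Gupta R. The discrete-time geometric maximum principle. arXiv:1707.03873.

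[13] Krasovskii N. N., Subbotin A. I. *Game-Theoretical Control Problems.* Springer, 1988.

[14] Mardanov M. D., Melikov T. K., Melik S. T. On the theory of optimal processes in discrete systems. *Mat. Zametki*, **106** (2019), 409–423.

[15] Mordukhovich B. S. *Variational Analysis and Generalized Differentiation*, I, II. Springer, 2006.

[16] Motta M., Palladino M., Rampazzo F. Minimizers that are not impulsive minimizers and higher order abnormality. arXiv:2603.11302.

[17] Rockafellar R. T. Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. *Math. Programming Stud.*, **17** (1982), 28–66.

[18] Rockafellar R. T., Wets R. J.-B. *Variational Analysis.* Springer, 1998.

[19] Shvartsman I. Necessary optimality conditions in discrete nonsmooth optimal control. *J. Optim. Theory Appl.*, **153** (2012), 578–586.

[20] Sussmann H. J. On the validity of the transversality condition for different concepts of tangent cone to a set. *Proc. 45th IEEE Conference on Decision and Control*, 2006.

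[21] Vinter R. B. Optimality and sensitivity of discrete time processes. *Control and Cybernetics*, **17**, no. 2–3 (1988).
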